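# Between Local-Global and Recursively Local-Global: Query Lower Bounds on Hyperstructures

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A function on a product of $d$ finite sets is *local-global* (LG) if all its local maxima are global, and *recursively local-global* (RLG) if the same holds on every subproduct, or *substructure*. Maximizing LG-functions takes exponentially many evaluations, whereas Björklund, Sandberg, and Vorobyov maximize RLG-functions in randomized subexponential time. We study how much of the recursive assumption is needed.

The *shape* of a substructure records how many elements are deleted from each factor. We prove that if the LG-property is promised only for a downward closed set containing a fraction $p$ of all shapes, then randomized algorithms need $p^{-1/2}$ evaluations, up to a polynomial factor. When all factors have size $q$ and the promise covers the substructures with at least $s=\Omega(d)$ intact factors, this is tight: the complexity is $q^{(1/2+o(1))s}$ as $d,q\to\infty$. On the hypercube, injective functions that are LG on all faces of codimension at most $k$ need exponentially many evaluations for $k\le(1/2-\delta)d$ and fixed $\delta>0$, but only $2^{O(\sqrt d)}$ for $k\ge 0.78d$.

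As an application, we show for fixed $0<\delta<1/2$ that finding a hypercube vertex with at most $(1/2-\delta)d$ better neighbors under an arbitrary function needs exponentially many evaluations, and is PLS-complete for functions given by circuits.

## 1 Introduction

Strategy improvement algorithms solve a game by maximizing an evaluation function over the positional strategies of one player. These strategies form a *hyperstructure*: a product of $d$ finite sets, one for each vertex of the player, with $m$ elements in total. Deleting some of the player's edges gives a subgame, whose strategies form a *substructure*.

Björklund, Sandberg, and Vorobyov [4] isolated a property of the evaluation function that suffices for the algorithms of Kalai [9], Matoušek, Sharir, and Welzl [11], and Ludwig [10]. A function is *recursively local-global* (RLG) if on every substructure all local maxima are global. Such functions can be maximized with an expected $2^{O(\sqrt{d\log m}+\log m)}$ evaluations. In [4] they are presented as the widest class known to allow subexponential optimization. They are contrasted there with the *local-global* (LG) functions, for which the property is assumed on the whole structure only. On the hypercube, LG-functions need $2^{(1/2-o(1))d}$ evaluations, by a theorem of Aldous [2].

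This leaves a wide range of intermediate assumptions. Is it enough to have the LG-property on all subgames obtained by deleting a third of the edges? Is it enough to allow arbitrary deletions at 99% of the player's vertices? We show that in general neither suffices, and we derive both answers from one theorem.

The *shape* of a substructure is the vector that counts the deleted elements in each factor. Let $\Delta$ be any downward closed set of shapes, containing a fraction $p$ of all shapes. Our main result, Theorem 3.1, says that a randomized algorithm for functions that are LG on all substructures with shapes in $\Delta$ needs at least
$$\frac{1}{m\sqrt p}$$
evaluations. This holds even for injective functions. Consequently, a $2^{o(d)}$ bound with $m$ polynomial in $d$ is possible only if $p\ge 2^{-o(d)}$. We develop the theorem in three directions.

**1. Deleting few edges.** Let all factors have the same size, and fix $\delta>0$. At most $m-d$ elements can be deleted altogether. If the LG-property is promised after any $(1/2-\delta)(m-d)$ or fewer deletions, then $e^{\delta^2d}/m$ evaluations are still needed. On hypercubes, the fraction $1/2$ cannot be raised to $0.78$ for injective functions: at that point we give an algorithm with $2^{O(\sqrt d)}$ evaluations. Its class contains functions that are arbitrary on a face of linear dimension, and hence not RLG.

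**2. Deleting edges at few vertices.** Let all factors have size $q$, and let the promise cover the substructures with at least $s$ intact factors. For $s=\Omega(d)$ and $d,q\to\infty$, we determine the complexity to be $q^{(1/2+o(1))s}$. In the case $q=d$, which corresponds to dense games, the $2^{O(\sqrt{d\log d})}$ bound of [4] extends to this class if and only if $s=O(\sqrt{d/\log d})$.

**3. Approximate local maxima.** For any function on the hypercube, random sampling quickly finds a vertex with at most $d/2$ better neighbors. We show that reaching $(1/2-\delta)d$ takes $2^{\Theta(\delta^2 d)}$ evaluations in the worst case, up to polynomial factors. For fixed $\delta$ and functions given by circuits, the task is PLS-complete.

The closest earlier lower bounds concern the two ends of our range. For LG-functions on hypercubes, Aldous's bound was sharpened by Aaronson [1] and Zhang [15]. Their instances hide a thin path, which can be cut by fixing one coordinate. Replacing each variable by the parity of $k+1$ variables makes an LG-function survive the fixing of $k$ coordinates. However, this reduces the bound to about $2^{d/(2k+2)}$, which says nothing for $k$ linear in $d$.

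At the other end, Baligács, Disser, and Mosis [3] recently proved a $d^{\Omega(\log d)}$ randomized bound for acyclic unique sink orientations. These are the orientations induced by injective RLG-functions on hypercubes, and their queries reveal edge directions. Their bound also applies to finding a vertex of outdegree at most $d^\theta$, for fixed $\theta<1$. We know of no earlier exponential bound for functions that are LG on all hypercube faces up to a linear codimension. Our results do not improve [3] for the RLG class itself, and we do not claim that our hard functions arise from games.

We take the idea of a hidden random walk from Aldous, and that of a walk which forgets its past after a fixed number of steps from Aaronson. Our walk moves through *rankings of the factors* instead of vertices. It carries along a set of $|\Delta|$ vertices that meets every substructure with a shape in $\Delta$. The hypercube algorithm is a variant of one by Hansen and Zwick [7]. Our contribution there is the proof that it is unlikely to stop at a false local maximum.

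**Outline.** Section 2 defines the intermediate classes. Section 3 proves the general lower bound, and Section 4 matches it for large factors. Section 5 contains the algorithm for hypercubes. Approximate local maxima are treated in Section 6.

## 2 Preliminaries

### 2.1 Hyperstructures and Signatures

We use the terminology of [4]. A *hyperstructure* is a product $\mathcal P=\prod_{j=1}^d\mathcal P_j$ of finite sets of sizes $q_j\ge2$, and $m=\sum_jq_j$. Its elements are *vertices*. Two vertices are *neighbors* if they differ in exactly one coordinate. A *substructure* is a product $\mathcal P'=\prod_j\mathcal P'_j$ of nonempty sets $\mathcal P'_j\subseteq\mathcal P_j$.

When all $q_j=2$, we identify $\mathcal P$ with the hypercube $\{0,1\}^d$ and call the substructures *faces*. The *codimension* of a face is its number of fixed coordinates.

All functions on $\mathcal P$ take integer values, and "better" means having a strictly larger value. A *local maximum* of $f$ on $\mathcal P'$ is a vertex of $\mathcal P'$ with no better neighbor in $\mathcal P'$. We write $H$ for the binary entropy function.

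**Definition 2.1 (Signatures and Shapes)** *Let $\Sigma=\prod_j\{0,\dots,q_j-1\}$, ordered coordinatewise. The* signature *$SIG_f(x)\in\Sigma$ has as its $j$-th entry the number of better neighbors of $x$ that differ from $x$ in coordinate $j$. The* shape *of a substructure $\mathcal P'$ is the vector $(q_j-|\mathcal P'_j|)_j\in\Sigma$.* □

A *downset* is a nonempty set $\Delta\subseteq\Sigma$ such that $a\le b\in\Delta$ implies $a\in\Delta$. Its *density* is $p(\Delta)=|\Delta|/|\Sigma|$.

### 2.2 Classes of Functions

**Definition 2.2 ($\Delta$-Local-Global)** *Let $\Delta$ be a downset. A function $f$ is* $\Delta$-LG *if, on every substructure with shape in $\Delta$, each local maximum of $f$ is a maximum of $f$ on that substructure. It is* $\Delta$-unimodal *if it is also injective. A vertex $x$ is* $\Delta$-stable *if $SIG_f(x)\in\Delta$.* □

The choice $\Delta=\{0\}$ gives the LG-functions, and $\Delta=\Sigma$ gives the RLG-functions. As in those classes, nothing is required of local minima. Two natural families of downsets interpolate between the extremes:
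$$D_k=\Big\{a\in\Sigma:\sum_ja_j\le k\Big\},\qquad R_k=\{a\in\Sigma: a\text{ has at most }k\text{ nonzero entries}\}.$$
In a game, $D_k$ corresponds to deleting at most $k$ edges, and $R_k$ to deleting edges at no more than $k$ vertices. On a hypercube both describe the faces of codimension at most $k$.

**Lemma 2.3** *A local maximum on a substructure with shape in $\Delta$ is $\Delta$-stable.*

**Proof.** Each better neighbor of such a vertex uses a deleted element. Its signature is therefore at most the shape of the substructure. □

### 2.3 Query Complexity

An algorithm knows $\mathcal P$ and $\Delta$ and may ask for the value of $f$ at any vertex. We require it to have queried the vertex it outputs.

Let $Q(\Delta)$ be the least number of queries with which a randomized algorithm finds a global maximum of every $\Delta$-LG function with probability at least $2/3$. Define $Q^*(\Delta)$ in the same way for $\Delta$-unimodal functions, so that $Q^*(\Delta)\le Q(\Delta)$. By Markov's inequality, an algorithm that is always correct and makes $T$ queries in expectation gives an upper bound of $3T$.

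We use the following result.

**Theorem 2.4 ([4, Section 5.2], following [11])** *An RLG-function can be maximized with an expected $2^{O(\sqrt{d\log m}+\log m)}$ evaluations.* □

## 3 A Lower Bound for Every Downset of Shapes

Fix $\mathcal P$ and a downset $\Delta$. Put $p=p(\Delta)$ and $\ell=\sum_j\binom{q_j}{2}$. Note that $2\ell\le m^2$, and that $\ell=d$ on the hypercube.

**Theorem 3.1 (Main Lower Bound)** *For every $n\ge1$ there is a distribution on $\Delta$-unimodal functions under which any algorithm making $n$ queries queries a $\Delta$-stable vertex with probability at most $n^2\ell p$. In particular,*
$$Q^*(\Delta)\ \ge\ \frac1{\sqrt{2\ell p}}\ \ge\ \frac1{m\sqrt p}.$$

We first turn every walk through rankings into a $\Delta$-unimodal function, and then choose the walk at random.

### 3.1 Functions Defined by Walks

**Definition 3.2 (Rankings and Walks)** *A* ranking *$\rho$ consists of a bijection $\rho^j:\mathcal P_j\to\{0,\dots,q_j-1\}$ for every $j$. It defines a bijection $\rho:\mathcal P\to\Sigma$ by $\rho(x)=(\rho^j(x_j))_j$. A* swap *exchanges the ranks of two elements of one factor that have consecutive ranks. A* walk *is a sequence of rankings $\rho_0,\dots,\rho_L$, with $L\ge1$, in which consecutive terms are equal or differ by a swap.* □

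Lower ranks will be preferred. Given a walk, set $\rho_{L+1}=\rho_L$. Let $\nu(a)\in\{0,\dots,|\Sigma|-1\}$ be the position of $a\in\Sigma$ in the lexicographic order. Define
$$\tau(x)=\max\big(\{0\}\cup\{t\le L:\rho_t(x)\in\Delta\}\big),\qquad f(x)=|\Sigma|\cdot\tau(x)-\nu\big(\rho_{\tau(x)+1}(x)\big).\tag{1}$$

Thus vertices are compared first by the last time they belong to the moving set $\rho_t^{-1}(\Delta)$. Ties are broken by the *next* ranking of the walk. In particular, $f$ is injective.

**Lemma 3.3 (Improving Switches)** *Let $t=\tau(x)$. Let $y$ be a neighbor of $x$ in coordinate $j$ with $\rho_{t+1}^j(y_j)<\rho_{t+1}^j(x_j)$. Then $f(y)>f(x)$.*

**Proof.** We have $\nu(\rho_{t+1}(y))<\nu(\rho_{t+1}(x))$, so it suffices to prove $\tau(y)\ge t$. This is trivial for $t=0$. For $t>0$ we have $\rho_t(x)\in\Delta$, and there are two cases.

*Case 1: $\rho_t^j(y_j)<\rho_t^j(x_j)$.* Then $\rho_t(y)\le\rho_t(x)$. Since $\Delta$ is a downset, $\rho_t(y)\in\Delta$.

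*Case 2: $\rho_t^j(y_j)>\rho_t^j(x_j)$.* The rankings $\rho_t$ and $\rho_{t+1}$ order $x_j$ and $y_j$ differently. Hence $t<L$, and the step between them is the swap of these two elements. It follows that $\rho_{t+1}(y)=\rho_t(x)\in\Delta$, so $\tau(y)\ge t+1$. □

**Lemma 3.4** *Every $\Delta$-stable vertex $x$ has $\tau(x)=L$. The function $f$ is $\Delta$-unimodal.*

**Proof.** Let $t=\tau(x)$. Lemma 3.3 gives $SIG_f(x)\ge\rho_{t+1}(x)$. If $x$ is $\Delta$-stable, then $\rho_{t+1}(x)\in\Delta$. By the maximality of $t$, this forces $t=L$.

Now let $x$ be a local maximum on a substructure $\mathcal P'$ with shape in $\Delta$. By Lemma 2.3 and the first claim, $\tau(x)=L$. By Lemma 3.3, each $x_j$ is then the element of $\mathcal P'_j$ with the lowest rank under $\rho_L$. So $\mathcal P'$ has only one local maximum, which must be its global maximum. □

### 3.2 Random Walks

Let $\Gamma$ be the product of the symmetric groups on the sets $\{0,\dots,q_j-1\}$. It acts on rankings by composition, and exactly one element of $\Gamma$ takes a given ranking to another given ranking.

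Every $\gamma\in\Gamma$ is a product of exactly $\ell$ factors, each of which is the identity or a transposition of consecutive ranks in one coordinate. Fix one such factorization for each $\gamma$. Let $\gamma^{[h]}$ be the product of the first $h$ factors to be applied.

Choose rankings $\pi_0,\dots,\pi_n$ independently and uniformly, and define $\gamma_i$ by $\pi_{i+1}=\gamma_i\pi_i$. Our walk has length $L=n\ell$ and is given by
$$\rho_{i\ell+h}=\gamma_i^{[h]}\pi_i\qquad(0\le i<n,\ 0\le h\le\ell).$$

**Lemma 3.5** *Let $1\le i\le n$.*

1. *The rankings $\rho_0,\dots,\rho_{i\ell}$ are determined by $\pi_0,\dots,\pi_i$.*
2. *For $i\ell\le t\le L$, the ranking $\rho_t$ is uniform and independent of $(\pi_0,\dots,\pi_{i-1})$.*

**Proof.** The first claim is immediate. For $t\ge i\ell$, the ranking $\rho_t$ is determined by $\pi_i,\dots,\pi_n$, which gives independence.

For any $r<n$, the element $\gamma_r$ is uniform conditionally on $\pi_r$, so the two are independent. Conditionally on $\gamma_r$, the ranking $\gamma_r^{[h]}\pi_r$ is therefore a fixed translate of a uniform ranking, and so it is uniform. □

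**Proof of Theorem 3.1.** Let $f$ be defined by (1) from the random walk. By Lemma 3.4 it is always $\Delta$-unimodal. After fixing the algorithm's random choices, we may assume that it is deterministic and makes exactly $n$ queries on every sequence of answers.

Let $f_i$ be the function that (1) defines from the truncated walk $\rho_0,\dots,\rho_{i\ell}$. Consider the simulated run in which the $i$-th query $x_i$ receives the answer $f_i(x_i)$. By Lemma 3.5(1), $x_i$ is determined by $\pi_0,\dots,\pi_{i-1}$. By Lemma 3.5(2),
$$\Pr[\rho_t(x_i)\in\Delta]=p\qquad\text{for all } i\ell\le t\le L .$$
There are at most $n\cdot n\ell$ such pairs $(i,t)$. So with probability at least $1-n^2\ell p$, none of these events occurs.

In that case $\tau(x_i)<i\ell$ for every $i$. The full and the truncated walk then give the same $\tau(x_i)$ and the same ranking $\rho_{\tau(x_i)+1}$, so $f(x_i)=f_i(x_i)$. By induction on $i$, the real run equals the simulated run. Since $\tau(x_i)<L$, Lemma 3.4 shows that no $x_i$ is $\Delta$-stable.

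Finally, the global maximum has signature $0\in\Delta$. Finding it with probability $2/3$ thus requires $n^2\ell p\ge2/3$. □

### 3.3 Three Special Cases

**Corollary 3.6** *Suppose that all factors have size $q$.*

1. *If $\delta>0$ and $0\le k\le(1/2-\delta)(m-d)$, then $Q^*(D_k)\ge e^{\delta^2d}/m$.*
2. *If $q=2$ and $0\le k\le d/2$, then $Q^*(D_k)\ge 2^{(1-H(k/d))d/2}/\sqrt{2d}$.*
3. *If $1\le s\le d$, then $Q^*(R_{d-s})\ge\frac1m\left(\frac{sq}{ed}\right)^{s/2}$.*

**Proof.** We bound the densities and apply Theorem 3.1. Let $a$ be uniform in $\Sigma$.

For (1), the variables $a_j/(q-1)$ are independent, lie in $[0,1]$, and have mean $1/2$. Since $m-d=d(q-1)$, Hoeffding's inequality gives $p(D_k)\le e^{-2\delta^2d}$.

For (2), use $\sum_{i\le k}\binom di\le2^{H(k/d)d}$ and $\ell=d$.

For (3), a vector in $R_{d-s}$ has at least $s$ zero entries. Hence $p(R_{d-s})\le\binom dsq^{-s}\le(ed/(sq))^s$. □

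## 4 A Matching Upper Bound for Large Factors

Corollary 3.6(3) is nearly matched by running Aldous's sampling algorithm [2] inside the algorithm of Theorem 2.4.

**Theorem 4.1** *If all factors have size $q$ and $1\le s\le d$, then*
$$Q(R_{d-s})\le q^{s/2}\cdot2^{O(\sqrt{d\log m}+\log m)}.$$

**Proof.** Write $\mathcal P=\mathcal Y\times\mathcal Z$, where $\mathcal Z$ is the product of the last $s$ factors. Let $f$ be $R_{d-s}$-LG and put $g(y)=\max_{z}f(y,z)$.

We claim that $g$ is RLG. Let $y$ be a local maximum of $g$ on a substructure $\mathcal Y'$, and let $z$ attain $g(y)$. For a neighbor $y'\in\mathcal Y'$ of $y$ we have $f(y',z)\le g(y')\le f(y,z)$. So $(y,z)$ is a local maximum of $f$ on $\mathcal Y'\times\mathcal Z$. This substructure has its shape in $R_{d-s}$. Hence $(y,z)$ is a maximum on it, and $y$ maximizes $g$ on $\mathcal Y'$.

To evaluate $g(y)$, sample $r=\lceil q^{s/2}\rceil$ vertices of $\{y\}\times\mathcal Z$ independently and uniformly. Starting from the best one, move to better neighbors within this substructure as long as possible. The final vertex is a maximum, because the shape of $\{y\}\times\mathcal Z$ is in $R_{d-s}$. The expected number of its vertices that are better than all samples is at most
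$$\sum_{i=1}^{q^s}(1-i/q^s)^r\le \frac{q^s}{r+1}.$$
Each step costs at most $m$ queries, so one evaluation of $g$ costs an expected $O(mq^{s/2})$ queries. Now apply Theorem 2.4 to $g$. If $s=d$, a single evaluation suffices. □

**Corollary 4.2 (Tight Bounds)** *Let all factors have size $q$, and let $1\le s\le d$. The following hold for both $Q$ and $Q^*$.*

1. *If $d,q\to\infty$ and $s=\Omega(d)$, then $Q(R_{d-s})=q^{(1/2+o(1))s}$.*
2. *If $q=d$, then $Q(R_{d-s})=2^{O(\sqrt{d\log d})}$ if and only if $s=O(\sqrt{d/\log d})$.*

**Proof.** In (1), the logarithms of the bounds in Corollary 3.6(3) and Theorem 4.1 differ from $\frac s2\log q$ by $O(d+\sqrt{d\log m}+\log m)$. This is $o(s\log q)$.

In (2), the bounds are $(s/e)^{s/2}/d^2$ and $d^{s/2}2^{O(\sqrt{d\log d})}$. The second proves sufficiency. For $s\ge\sqrt{d/\log d}$ the first is $2^{\Omega(s\log d)}$, which proves necessity. □

## 5 A Subexponential Algorithm for Hypercubes

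On hypercubes, Theorem 4.1 gives only $2^{(d-k)/2+o(d)}$ for $D_k$-LG functions, while Theorem 3.1 says nothing beyond $k=d/2$. For injective functions the problem in fact becomes subexponential well before $k$ reaches $d$.

**Theorem 5.1** *For $k\ge0.78d$, a $D_k$-unimodal function on $\{0,1\}^d$ can be maximized by a randomized algorithm that is always correct and makes an expected $2^{O(\sqrt d)}$ queries.*

**Remark.** These functions can be far from RLG. Let $f(x)$ be the number with binary expansion $x$. Permute its values arbitrarily on the face where the $k+1$ leading bits are zero. Every vertex of that face has more than $k$ better neighbors before and after the change, and all other signatures stay the same. So the new function is still $D_k$-unimodal, although it is arbitrary on a face of dimension $d-k-1$. □

Throughout this section, $f$ is $D_k$-unimodal.

### 5.1 Safe Vertices

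Let $\mathrm{Out}(x)$ be the set of coordinates in which $x$ has a better neighbor. Call $x$ *safe* if $|\mathrm{Out}(x)|\le k$, that is, if it is $D_k$-stable. The second part of the next lemma is a truncated form of Williamson Hoke's theorem on signatures [14].

**Lemma 5.2**

1. *If a safe vertex is a local maximum on a face $F$ of any dimension, then it is the maximum on $F$.*
2. *Exactly $\sum_{i>k}\binom di$ vertices are unsafe.*

**Proof.** A safe vertex $x$ is a local maximum on the face through $x$ that fixes exactly the coordinates in $\mathrm{Out}(x)$. That face has codimension at most $k$, so $x$ is its maximum. It contains every face on which $x$ is a local maximum. This proves (1).

Let $O$ be a set of at most $k$ coordinates. Each of the $2^{|O|}$ faces that fix exactly $O$ has one local maximum. Hence exactly $2^{|O|}$ vertices satisfy $\mathrm{Out}(x)\subseteq O$. By induction on $|O|$, exactly one satisfies $\mathrm{Out}(x)=O$. This proves (2). □

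### 5.2 The Algorithm

Let $F$ be a face and $v\in F$. Each free coordinate of $F$ splits $F$ into two *facets*. Call the coordinate *open at $v$* if both facets contain a vertex of value at least $f(v)$. Such vertices are *witnesses*.

The call SEARCH$(F,v,N)$ returns either the maximum on $F$ or a set of $N$ coordinates of $F$ open at $v$, together with their witnesses. It may also abort the entire computation. The recursion follows Hansen and Zwick [7], with the loop on line (11) in place of their mechanism for interrupting calls.

**Algorithm 1: Collecting open coordinates**

```
SEARCH(face F, vertex v in F, integer N ≥ 1)
(1)  if N = 1
(2)     query v and all its d neighbors
(3)     if v has a better neighbor in F, in coordinate j, return {j}
(4)     if v is safe return v, else abort
(5)  J ← SEARCH(F, v, ⌈N/2⌉); if this is a vertex, return it
(6)  choose G uniformly among the 2|J| facets of F given by J;
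        let j be its coordinate and u its witness
(7)  y ← SEARCH(G, u, N−1)
(8)  if y is a set of coordinates, return y ∪ {j}
(9)  z ← the neighbor of y in coordinate j
(10) if f(z) < f(y) return y
(11) for each g = 2^a < N (a ≥ 0), in decreasing order
(12)    J' ← SEARCH(F, z, N−g); if this is a vertex, return it
(13)    if |J ∪ J'| ≥ N, return N elements of J ∪ J'
```

Calls with $N=1$ are *base calls*. Every returned vertex originates in a base call, where all its neighbors are queried. So no other line needs a query.

### 5.3 Analysis

**Lemma 5.3 (Correctness)** *Unless it aborts, SEARCH$(F,v,N)$ returns either a safe vertex that is the maximum on $F$, or $N$ coordinates of $F$ open at $v$. For each $g$, the call on line (12) is made with probability at most $2g/N$.*

**Proof.** We use induction on $N$, which decreases in every recursive call. Lines (4) and (10) return a safe local maximum on $F$, so Lemma 5.2(1) applies. On line (3), the witnesses are $v$ and its better neighbor. The coordinates returned on lines (8) and (13) are open at $v$, because $f(u)\ge f(v)$ and, if the loop is reached, $f(z)>f(y)\ge f(u)$. On line (8) there are $N$ of them, since $j$ is not free in $G$.

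It remains to analyze the loop. Condition on the result of line (5). Order the $2|J|$ facets by increasing maximum value, breaking ties in a fixed way. The position $i$ of $G$ is uniform in $\{1,\dots,2|J|\}$, and $2|J|\ge N$.

Suppose that the loop is reached. The first $i$ facets have maxima at most $f(y)<f(z)$. No two of them are opposite, since $z$ lies in one facet of each opposite pair. Thus at least $i$ coordinates of $J$ are not open at $z$, and they cannot belong to $J'$. If $g\le i$ and line (12) returns a set, then
$$|J\cup J'|\ge i+(N-g)\ge N .$$

So the loop ends at the latest with $g=1$. Moreover, an iteration other than the first is reached only if $i<2g$, which has probability at most $2g/N$. In the first iteration $2g\ge N$, and the bound is trivial. □

The choice on line (6) serves a second purpose. Any fixed vertex of $F$ lies in $G$ with probability exactly $1/2$, so no single vertex is likely to survive many levels of the recursion. The second part of the next lemma makes this precise.

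**Lemma 5.4** *Let $T(N)=e^{16\sqrt N}$. In any call SEARCH$(F,v,N)$, each of the following has expectation at most $T(N)$:*

1. *the number of base calls;*
2. *for any fixed $x\in F$, the sum $W_x$ of $2^{\dim F-\dim F'}$ over all base calls whose face $F'$ contains $x$.*

**Proof.** Both quantities equal $1$ when $N=1$. Let $N\ge2$. We claim that both expectations are at most
$$T(\lceil N/2\rceil)+T(N-1)+\sum_{g}\frac{2g}N\,T(N-g),\tag{2}$$
where $g$ ranges over the values on line (11).

For the number of base calls, this follows from the induction hypothesis and Lemma 5.3. For $W_x$, lines (5) and (12) are handled in the same way. The call on line (7) contributes nothing if $x\notin G$. If $x\in G$, its expected contribution is at most $2T(N-1)$, because $\dim G=\dim F-1$. Given the result of line (5), the latter case has probability $1/2$. This proves the claim.

Put $\beta=8/\sqrt N$. By concavity of the square root, $T(N-h)\le e^{-\beta h}T(N)$ for $0\le h<N$. Since $\lfloor N/2\rfloor\ge N/3$, the first term of (2) is at most
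$$e^{-\beta N/3}\,T(N)\le \frac{3}{\beta N}\,T(N).$$
Next, $ge^{-\beta g}\le2\int_{g/2}^ge^{-\beta u}\,du$, and the intervals $(g/2,g]$ are disjoint. So $\sum_gge^{-\beta g}\le2/\beta$. Dividing (2) by $T(N)$ therefore gives at most
$$e^{-\beta}+\frac7{\beta N}\ \le\ 1-\frac\beta{1+\beta}+\frac{7\beta}{64}\ \le\ 1,$$
where the last step uses $\beta\le8$. □

**Proof of Theorem 5.1.** Run SEARCH on the whole cube, from any vertex, with $N=d+1$. It cannot return $d+1$ coordinates, so it returns the global maximum or aborts. By Lemma 5.4(1), it makes an expected number of at most $(d+1)T(d+1)$ queries.

Suppose that it aborts at a vertex $x$ in a base call with face $F'$. Then $x$ is unsafe and all coordinates of $\mathrm{Out}(x)$ are fixed in $F'$. Hence $W_x\ge2^{k+1}$. By Lemma 5.4(2) and Markov's inequality, this has probability at most $2^{-k-1}T(d+1)$ for each $x$.

By Lemma 5.2(2), there are at most $2^{H(0.22)d}\le2^{0.761d}$ unsafe vertices. So the probability of an abort is at most
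$$2^{-0.019d}\,e^{16\sqrt{d+1}},$$
which is at most $1/2$ for all sufficiently large $d$. For those $d$, repeat the run until it succeeds. For the finitely many remaining $d$, query every vertex. □

## 6 Application: Approximate Local Maxima

We now drop all promises. Given an arbitrary function on $\{0,1\}^d$, we ask for a vertex with at most $k$ better neighbors. For $k=0$ this is ordinary local search.

### 6.1 Query Complexity

Theorem 3.1 already gives a lower bound for this problem. For an upper bound, we need to know that such vertices are not too rare. This follows from the work of Morrison and Noel on bootstrap percolation [12]. For completeness, we give a short proof by the polynomial method of Hambardzumyan, Hatami, and Qian [6].

**Lemma 6.1** *Every function on $\{0,1\}^d$ has at least $|D_k|/(k+1)$ vertices with at most $k$ better neighbors.*

**Proof.** Let $A$ be the set of these vertices. Given real numbers $\lambda_S$, indexed by the sets $S$ of at most $k$ coordinates, assign to each vertex $x$ the polynomial
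$$\phi_x(X)=\sum_{S}\lambda_S\prod_{j\in S}x_j\,(X-j).$$
It has degree at most $k$. If $x$ and $y$ are neighbors in coordinate $j$, then $\phi_x(j)=\phi_y(j)$.

Suppose that $\phi_x=0$ for all $x\in A$. Consider the other vertices in decreasing order of value. Each has at least $k+1$ better neighbors, whose polynomials vanish by induction. Its own polynomial thus has $k+1$ roots and vanishes too. Taking $x$ to be the indicator vector of $S$, we obtain $\lambda_S=0$ by induction on $|S|$.

The linear map $\lambda\mapsto(\phi_x)_{x\in A}$ is therefore injective, and $|D_k|\le(k+1)|A|$. □

**Theorem 6.2** *Let $0\le k\le d$ and $p=2^{-d}\sum_{i\le k}\binom di$. The randomized query complexity of finding a vertex with at most $k$ better neighbors is at least $(2dp)^{-1/2}$ and at most $O(d^2/p)$. In particular, it is polynomial for $k\ge\lfloor d/2\rfloor$. For $k=(1/2-\delta)d$ with $0<\delta\le1/2$, it is $2^{\Theta(\delta^2d)}$ up to factors polynomial in $d$.*

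**Proof.** The lower bound follows from Theorem 3.1 with $\Delta=D_k$. For the upper bound, test uniformly random vertices. Each test costs $d+1$ queries and succeeds with probability at least $p/(k+1)$, by Lemma 6.1.

For $k\ge\lfloor d/2\rfloor$ we have $p\ge1/2$. For $k=(1/2-\delta)d$, the density $p$ is within a polynomial factor of $2^{-(1-H(1/2-\delta))d}$, and $1-H(1/2-\delta)=\Theta(\delta^2)$. □

### 6.2 PLS-Completeness

In the problem FLIP, a circuit computes a nonnegative integer function on $\{0,1\}^n$, and a local maximum must be found. Johnson, Papadimitriou, and Yannakakis [8] proved that FLIP is PLS-complete.

We also use a result of Guruswami and Sudan [5]. For each fixed $\varepsilon>0$ there are polynomial time computable codes $E:\{0,1\}^n\to\{0,1\}^N$ with the following property: given a word $w$, all $u$ such that $E(u)$ is within Hamming distance $(1/2-\varepsilon)N$ of $w$ can be listed in polynomial time. Routing paths through codewords, so that they can be recognized from a distance, is a device also used by Rubinstein [13].

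**Theorem 6.3** *Fix a rational $0<\delta<1/2$. Given a circuit computing a function on $\{0,1\}^d$, the problem of finding a vertex with at most $(1/2-\delta)d$ better neighbors is PLS-complete. That is, it is polynomial time equivalent to FLIP.*

**Proof.** Every local maximum is a solution, so the problem reduces to FLIP.

Conversely, let $g$ be a FLIP instance on $\{0,1\}^n$. Take the code $E$ with $\varepsilon=\delta/2$. Put $b=\lceil1/\delta\rceil$, $d=bN$, and $k=\lfloor(1/2-\delta)d\rfloor$. Let $\hat E(u)$ consist of $b$ blocks, each equal to $E(u)$.

*Construction.* If $u$ is not a local maximum of $g$, let $u^+$ be its first better neighbor, and create *states* $(u,j)$ for $0\le j<d$. The *center* of $(u,j)$ takes its first $j$ bits from $\hat E(u^+)$ and the rest from $\hat E(u)$. Its *successor* is $(u,j+1)$ if $j<d-1$, and $(u^+,0)$ otherwise. If $u$ is a local maximum, create only the state $(u,0)$, with center $\hat E(u)$ and no successor.

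Give the state $(u,j)$ the *height* $d\cdot g(u)+j$. Passing to a successor increases the height and changes at most one bit of the center.

Let $f(x)$ be the largest height of a state whose center is within distance $k$ of $x$. If there is no such state, let $f(x)$ be minus the distance from $x$ to $\hat E(0^n)$.

*Computing $f$.* In the center of $(u,j)$, at least $b-1$ blocks equal $E(u)$ or $E(u^+)$. By the choice of $b$,
$$(b-1)\left(\tfrac12-\tfrac\delta2\right)N\ \ge\ \left(\tfrac12-\delta\right)bN\ \ge\ k .$$
So if the center is within distance $k$ of $x$, one of these blocks is within distance $(1/2-\varepsilon)N$ of the corresponding block of $x$. List decoding all blocks of $x$ therefore produces $u$ or a neighbor of $u$. By trying all listed words, their neighbors, and all $j$, we find every relevant state in polynomial time.

*Recovering a solution.* Let $x$ have at most $k$ better neighbors. If no center were within distance $k$ of $x$, then $x$ would have at least $k+1$ neighbors closer to the center $\hat E(0^n)$, and all of them would be better. So $f(x)$ is the height of a state $(u,j)$ with center within distance $k$ of $x$.

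Suppose that this state has a successor. The successor is higher, so its center is at distance exactly $k+1$ from $x$. The $k+1$ neighbors of $x$ closer to that center are then better than $x$, a contradiction. Hence $u$ is a local maximum of $g$, and it is found while computing $f(x)$. □

## 7 Conclusions

We studied the classes obtained by requiring the local-global property only on substructures of prescribed shapes. For every downset of shapes, the randomized query complexity is at least the inverse square root of its density, up to a polynomial factor. This limits how far the subexponential results of [4] can be extended by weakening their hypothesis in this way. For large factors and a linear number of intact factors, the resulting exponent is asymptotically exact.

Two gaps remain on hypercubes. For injective functions that are LG on all faces of codimension at most $k$, we locate the change from exponential to subexponential complexity only between $k=d/2$ and $k=0.78d$. By Lemma 6.1, a lower bound beyond $d/2$ cannot work by hiding all $D_k$-stable vertices, as ours does. Also, the algorithm of Section 5 uses injectivity to count the unsafe vertices, and we do not know whether Theorem 5.1 extends to functions with ties.
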